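\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Norm}{\mathcal N}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ELBO}{\mathrm{ELBO}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\IW}{IW}
\DeclareMathOperator{\IG}{IG}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assumptionN}{Assumption (N)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bfseries How Many Variables Can Be Left Without a Factor?\\
The Capacity of the Background in\\ Graph-Guided Bayesian Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

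\begin{document}
\maketitle

\begin{abstract}
Graph-guided Bayesian factor analysis gives one factor to each community of correlated variables and leaves the other variables in a background with no factor. It adds communities until a fractional evidence lower bound decreases. Its guarantees allow far more variables than subjects, but they treat the candidate communities as fixed, whereas in practice the candidates are found in the same data. We ask how large the background can be if none of its subsets would be accepted as a further community. With $n$ subjects and learning rate $\alpha$, where $\alpha n$ is bounded below, this capacity is of order $n\log(e/\alpha)$. As $\alpha\to0$, it is asymptotic to $\kappa^{-1}(n+\alpha^{-1})\log(1/\alpha)$, where $\kappa^{-1}\approx2.47$ comes from Kelley's 27 percent rule. The upper bound holds for every data set, and thresholding a random projection finds a community that is accepted. Independent Gaussian noise attains the bound. We also find the exact threshold for noise when the new community has at most $B=o(\alpha n)$ variables. The $n^{1/3}$ penalty of the inverse-Wishart prior therefore protects against small communities chosen from the data, but not against large ones.
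\end{abstract}

\section{Introduction}

In a large biomedical panel, many variables may share no factor with any other variable. A factor analysis should be able to report this. In the graph-guided Bayesian factor analysis (gg-BFA) of \citet{fan2026}, such variables form a background block. The exploratory step moves one community at a time out of the background, and it stops when the fractional evidence lower bound (ELBO) first decreases, following \citet{ohn2026}. The final background is interpreted as the set of variables that factors cannot represent.

The theory of this step rests on a property of the prior. A superfluous community needs a nearly singular factor covariance, and the inverse-Wishart prior charges at least order $n^{1/3}$ for it, in the manner of a non-local prior \citep{johnson2010}. \citet[Appendix~D]{fan2026} use this penalty to prove selection consistency for $p_0$ variables when $\log p_0=o(n^{1/3})$. They assume that the candidates are fixed, or coincide with a fixed family with high probability. Their results leave open whether the criterion can reject a community that was chosen because it looks correlated.

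Earlier work gives reasons for doubt. Selection among many models usually needs a multiplicity correction \citep{chen2008}. Bayesian clustering of subjects can degenerate as the dimension grows \citep{chandra2023}, and \citet{chen2025} show numerically that the estimated number of blocks in a covariance matrix is sensitive to the prior. Spurious structure in noise has been quantified for the largest sample correlation \citep{cai2011}, for submatrices with a large average \citep{bhamidi2017}, and for extreme principal minors \citep{dong2026}. To our knowledge, no earlier result locates the dimension at which this structure overcomes the inverse-Wishart penalty.

To address this question, we call a partition \emph{stable} if every community that could be formed from its background lowers the ELBO. The \emph{capacity} is the size of the largest background that a stable partition can have, over all data sets.

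We make three contributions. First, we bound the capacity by a quantity that is linear in $n$ for a fixed learning rate. The bound is deterministic and non-asymptotic. Second, we show that Gaussian noise attains its order, and also its constant when the learning rate is small. Third, we determine exactly how much is gained by limiting the size of a community. The results concern the standardized data that the method uses, and the first two allow a learning rate computed from the data. Section~\ref{sec:methods} states the theorems, Section~\ref{sec:search} applies them to the search, and Section~\ref{sec:discussion} discusses their limits.

\section{Methods}\label{sec:methods}

\subsection{Selection model and stable partitions}

Let $X\in\R^{n\times p_0}$ have columns $X_j$ that are centered and scaled to unit variance with divisor $n$. Then $z_j=X_j/\sqrt n$ is a unit vector orthogonal to $\mathbf 1_n$, and we regard it as an element of $\R^m$, $m=n-1$. A partition $\rho=(\V_1,\ldots,\V_K;\V_0)$ has $K\ge0$ communities, each with at least two variables, and a background of size $p=|\V_0|$.

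We use the model, prior and variational family of \citet{fan2026}. The rows of $X$ are modeled as independent $\Norm(0,A_\rho\Phi A_\rho^\top+D_\rho)$ vectors. Here $A_\rho$ is the $p_0\times K$ membership matrix, and $D_\rho$ is diagonal with entry $v_h$ on $\V_h$. The prior $\Pi$ has independent components $\Phi\sim\IW_K(K+2,I/2)$ and $v_h\sim\IG(2,1/2)$. For a learning rate $\alpha\in(0,1]$, write $N=\alpha n$ and
\[
\ELBO(\rho)=\max_Q\bigl[\alpha\,\E_Q\log p(X\mid\Phi,v)-\KL(Q\,\Vert\,\Pi)\bigr].
\]
The maximum is over $Q=\IW_K(K+2+N,\Psi)\otimes\bigotimes_{h=0}^K\IG(2+N|\V_h|/2,\beta_h)$ with $\Psi\succ0$ and $\beta_h>0$.

\begin{definition}[Stability and capacity]
For $S\subseteq\V_0$ with $|S|\ge2$, let $\rho+S$ be the partition in which $S$ becomes community $K+1$, and let
\[
\Delta(S)=\ELBO(\rho+S)-\ELBO(\rho).
\]
The partition $\rho$ is \emph{stable} if $\Delta(S)<0$ for all such $S$, and \emph{$B$-stable} if this holds for all such $S$ with $|S|\le B$. The \emph{capacity} $p_{\max}(n,\alpha)$ is the supremum of $|\V_0|$ over all data sets with $n$ subjects and all stable partitions with $K$ communities.
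\end{definition}

Throughout, $K\ge0$ and $N_0>0$ are arbitrary but fixed, and $\alpha n\ge N_0$. Constants may depend on $K$ and $N_0$.

\subsection{Theoretical guarantees}

Let $\varphi$ and $\bar F$ be the standard normal density and upper tail probability, and define
\[
\kappa=\max_x\frac{\varphi(x)^2}{\bar F(x)}\approx0.4049 .
\]
The maximum is attained at $x_*\approx0.612$, where $\bar F(x_*)\approx0.27$. The same maximization gives the rule of \citet{kelley1939} for choosing upper and lower groups in item analysis. Our first result assumes nothing about the data.

\begin{theorem}[Upper bound for every data set]\label{thm:upper}
For every $\eps\in(0,1)$ there is a constant $A$ such that, for every data set, no partition with $K$ communities and
\begin{equation}\label{eq:upper}
p\ge(1+\eps)\,\kappa^{-1}(n+\alpha^{-1})\log(A/\alpha)
\end{equation}
is stable. Moreover, if $g\sim\Norm_m(0,I)$, then the set
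\begin{equation}\label{eq:halfspace}
S(g)=\{j\in\V_0:\langle g,z_j\rangle>x_*\}
\end{equation}
has at least two elements and satisfies $\Delta\{S(g)\}>0$ with probability at least $\eps^2/1000$ over $g$.
\end{theorem}

The matching lower bound comes from a background of pure noise.

\begin{assumptionN}
The partition $\rho$ is non-random. Before standardization, each background column consists of $n$ independent draws from a nondegenerate Gaussian distribution. These columns are independent of each other and of all remaining columns. Both $n$ and $p$ tend to infinity.
\end{assumptionN}

Assumption~(N) holds for the true partition when the selection model is exact and the background grows. It places no restriction on the sizes or the distribution of the $K$ existing communities.

\begin{theorem}[Noise attains the bound]\label{thm:lower}
For every $\eps\in(0,1)$ there are constants $\gamma,\alpha_\eps>0$ with the following property. Under (N), with probability tending to one, $\rho$ is stable simultaneously for all $\alpha\in[N_0/n,1]$ that satisfy one of the conditions
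\begin{enumerate}[label=(\alph*),nosep]
\item $p\le\gamma n\log(e/\alpha)$;
\item $\alpha\le\alpha_\eps$ and $p\le(1-\eps)\,\kappa^{-1}(n+\alpha^{-1})\log(1/\alpha)$.
\end{enumerate}
\end{theorem}

Since $n\le n+\alpha^{-1}\le(1+N_0^{-1})n$, the two theorems answer our question.

\begin{corollary}[Capacity]
For large $n$, $p_{\max}(n,\alpha)\asymp n\log(e/\alpha)$ uniformly in $\alpha\in[N_0/n,1]$. As $\alpha\to0$, uniformly in $n\ge N_0/\alpha$,
\[
p_{\max}(n,\alpha)=\{1+o(1)\}\,\kappa^{-1}(n+\alpha^{-1})\log(1/\alpha).
\]
\end{corollary}

The formula balances one gain against two costs. Among any $p$ standardized variables, some subset has a normalized sum whose sample variance is at least $\kappa p/n$. A factor for this subset gains about $\alpha\kappa p/2$. Up to logarithms, the data ask for a factor variance of order $1/n$, while the prior keeps it above order $1/(\alpha n)$. This mismatch costs about $\frac12\alpha n\log(1/\alpha)$. The new residual variance costs a further $\frac12\log p$, which matters when $\alpha n$ is bounded and produces the term $\alpha^{-1}$.

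For noise, the set~\eqref{eq:halfspace} contains about 27\% of the background. The last theorem shows what happens when large communities are excluded.

\begin{theorem}[Communities of limited size]\label{thm:cap}
Assume (N), let $\alpha$ and $B$ be non-random sequences with $2\le B=o(\alpha n)$, and define
\[
L=\Bigl(\frac{27}{256\,\alpha}\Bigr)^{2/3}\Bigl\{\frac{n(B-1)}{B^2}\Bigr\}^{1/3}.
\]
For every $\eps\in(0,1)$, the probability that $\rho$ is $B$-stable tends to one if $\log(p/B)\le(1-\eps)L$, and to zero if $\log(p/B)\ge(1+\eps)L$.
\end{theorem}

For fixed $\alpha$, the condition $\log p=o(n^{1/3})$ is thus necessary and sufficient for $B$-stability at every fixed $B$. If $p=n^a$ with $a>1$, the largest safe value of $B$ is of order $n/(\log n)^3$.

\section{Consequences for the forward stepwise search}\label{sec:search}

The search of \citet[Algorithm~1]{fan2026} computes the best ELBO among the candidates with $K=0,1,\ldots$ communities. It stops at the first decrease and returns the best visited partition, with ties going to the larger $K$. Stability therefore says that a search along any one path, having arrived at $\rho$, rejects the next community however it was chosen.

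\begin{corollary}[Behavior of the search]\label{cor:search}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If all partitions are candidates, there is no data set on which the search returns a partition that has $K$ communities and satisfies~\eqref{eq:upper}.
\item Let the data be Gaussian, with $K_*$ independent communities of fixed size and fixed within-community correlation $r\in(0,1)$, and with $p$ independent background variables. Fix $\alpha$ and $M>K_*$, and let $p/n\to\infty$. Consider one path of $M$ communities that starts with the true ones. If its other communities are fixed in advance, the search returns the true partition with probability tending to one. They can instead be chosen by thresholding random projections so that it returns all $M$ communities with probability tending to one.
\end{enumerate}
\end{corollary}

The design in part~(b) is that of Example~D.1 of \citet{fan2026}. The corollary does not contradict their theorem, but it shows that the way the candidates are chosen is essential when $p\gg n$.

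The constants are moderate. Their simulation check of this example uses $\alpha=0.02$ and $p_0=2n$. At that learning rate, and for large $n$, no data set has a stable background with $p\ge21n$ (Appendix~\ref{app:upper}). In their design S1 with $p_0=2n$, by contrast, the estimated learning rate is of order $1/n$. At such a rate the capacity is of order $n\log n$, and Theorem~\ref{thm:lower} shows that the true partition is stable. Table~\ref{tab:summary} collects the regimes.

\begin{table}[ht]
\centering
\caption{Size $p$ of a Gaussian background up to which a further community is rejected.}
\label{tab:summary}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Further community & Size of the background & Status\\
\midrule
Fixed in advance \citep{fan2026} & $\log p=o(n^{1/3})$ & sufficient\\
From the data, size at most $B=o(\alpha n)$ & $\log(p/B)\sim L$ & exact constant\\
From the data, any size & $p\asymp n\log(e/\alpha)$ & exact order\\
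From the data, any size, $\alpha\to0$ & $p\sim\kappa^{-1}(n+\alpha^{-1})\log(1/\alpha)$ & exact constant\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

We determined how many variables the gg-BFA criterion can leave without a factor. Above the capacity, every background contains a subset that the criterion accepts. A larger background in the output therefore reflects a restriction on the candidates, and a more thorough optimization of the same ELBO would change it. Conversely, an increase of the ELBO is not by itself evidence for a factor when the community was chosen from so many variables. Two safeguards follow from the analysis. One is to limit the community size as in Theorem~\ref{thm:cap}. The other is to find the candidates and evaluate them on different subjects, so that they are fixed as in Corollary~\ref{cor:search}(b).

The results have limits. For fixed $\alpha$ we obtain the order of the capacity but not its constant. We treat the exact ELBO, a fixed number of existing communities, and $\alpha n$ bounded below. Stability concerns communities taken from the background, so Theorems~\ref{thm:lower} and~\ref{thm:cap} do not exclude competitors that split or rearrange existing communities. Finally, we do not claim that the greedy dense-subgraph search used in gg-BFA proposes the sets~\eqref{eq:halfspace}. Theorem~\ref{thm:upper} shows that a guarantee for that search above the capacity must prove that it does not.

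\appendix

\paragraph{Appendix guide.}
Appendix~\ref{app:theory} states the lemmas, Appendix~\ref{app:lemmaproofs} proves them, and Appendix~\ref{app:mainproofs} proves the results of the main text.

\section{Theory for the ELBO increment}\label{app:theory}

The argument has two parts. We first bound $\Delta(S)$ in terms of two statistics of $S$, uniformly over all data sets and all sizes of the existing communities. We then find how large these statistics can be.

\subsection{Setting and notation}

Let $P$ be the orthogonal projection onto the span of the $K$ community sums $\sum_{j\in\V_h}z_j$. For $S\subseteq\V_0$, write
\begin{gather*}
b=|S|,\qquad y_S=b^{-1/2}\sum_{j\in S}z_j,\qquad s=\|y_S\|^2,\qquad t=\|Py_S\|^2,\\
\sigma=(s-1)_+,\qquad\omega=1-1/b,\qquad u=b/(2N).
\end{gather*}
We set $y_\emptyset=0$. Then $0\le t\le s\le b$. With $d(v)=\log v+1/v-1\ge0$, define
\begin{align}
f_t(v,w)&=b-(b-1)\log v-\frac{b-s}v-\log w-\frac{s-t}w\label{eq:f1}\\
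&=-(b-1)d(v)-d(w)+(s-1)\Bigl(\frac1v-\frac1w\Bigr)+\frac tw.\label{eq:f2}
\end{align}
We write $f_0$ for this expression with $t$ replaced by zero. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm.

We subtract the $\Norm(0,I)$ log-likelihood from every log-likelihood, which does not change $\Delta$. The variational family contains the exact fractional posterior of the background variance. Since the data are standardized, a background of size $k$ contributes
\[
\M(k)=\log\frac{e^x\,\Gamma(2+x)}{4(1/2+x)^{2+x}},\qquad x=Nk/2,
\]
to the ELBO. By Stirling's formula,
\begin{equation}\label{eq:M}
\M(k)+\tfrac12\log(1+Nk)\ \text{ is bounded, and converges as }Nk\to\infty .
\end{equation}

\subsection{Deterministic bounds}

\begin{lemma}[Two bounds on the increment]\label{lem:increment}
The following hold for every data set and every $S\subseteq\V_0$ with $b\ge2$.
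\begin{enumerate}[label=(\alph*),nosep]
\item With independent $v\sim\IG(2,1/2)$ and $\tau\sim\IG\{(K+3)/2,1/4\}$,
\[
\Delta(S)\le\log\E\sup_{w\ge v+b\tau}e^{Nf_t(v,w)/2}+\M(p-b)-\M(p).
\]
\item If $1/2\le v_c\le2$ and $0<w_c-v_c\le b+u$, then
\[
\Delta(S)\ge\frac N2\Bigl\{f_0(v_c,w_c)-\frac u{w_c-v_c}\Bigr\}-\frac12\log b-C\log(2+N).
\]
\end{enumerate}
\end{lemma}

For small sets, the critical value of $\sigma$ will be
\begin{equation}\label{eq:sigmastar}
\sigma_*=\min_{\theta>0}\Bigl(\frac{\omega\theta}2+\frac u{\theta^2}\Bigr)=\Bigl(\frac{27\omega^2u}{16}\Bigr)^{1/3},
\end{equation}
where the minimum is attained at $\theta=(4u/\omega)^{1/3}$. We will compare
\[
H_b=b\log\frac{ep}b\qquad\text{and}\qquad
H_b^*=\frac{n\sigma_*^2}{4\omega}=\Bigl(\frac{27}{256\,\alpha}\Bigr)^{2/3}\{nb(b-1)\}^{1/3}.
\]
Note that $\binom pb\le e^{H_b}$, $H_b^*\asymp nu^{2/3}$ and $H_B^*=BL$.

\begin{lemma}[What an accepted set must satisfy]\label{lem:necessary}
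Consider any sequence of data sets, learning rates, partitions and sets $S$ with $\Delta(S)\ge0$ and $p\to\infty$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $u\to\infty$, then $s\ge\{1-o(1)\}(\log u+N^{-1}\log b')$, where $b'=\min(b,1+p-b)$.
\item If $\sigma+t\to0$, then $u\to0$ and $\sigma^2+2\omega t\ge\{1-o(1)\}\,4\omega H_b^*/n$.
\end{enumerate}
\end{lemma}

\subsection{Subsets with a large sum}

The next lemma uses averaging over a random direction, a classical device for sums of unit vectors; see \citet{ambrus2021} for related bounds on signed sums.

\begin{lemma}[Half-spaces]\label{lem:halfspace}
For any $p$ unit vectors in $\R^m$ and any $\eta\in(0,1)$, the set $S(g)$ has $s\ge(1-\eta)^2\kappa p/m$ with probability at least $\eta^2/10$. In particular, some set has $s\ge\kappa p/m$.
\end{lemma}

\begin{lemma}[Uniform bounds for noise]\label{lem:noise}
For every $\eps\in(0,1)$ there is $\eta>0$ such that, under (N), each of the following holds with probability tending to one.
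\begin{enumerate}[label=(\alph*),nosep]
\item Provided that $\log p=o(n)$, every $S\subseteq\V_0$ has $\sqrt s\le(1+\eps/4)\sqrt{\kappa p/n}+4$.
\item Every $S\subseteq\V_0$ with $b\ge2$ and $H_b\le\eta n$ has $\sigma^2+2\omega t\le(1+\eps)\,4\omega H_b/n$.
\item $\|y_{\V_0}\|^2\le\sqrt{\log n}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[The bound for small sets is attained]\label{lem:attained}
Assume (N), $2\le b=o(p)$ and $H_b=o(n)$. Then $\max_{|S|=b}\sigma^2\ge\{1-o_P(1)\}\,4\omega H_b/n$.
\end{lemma}

\section{Proofs for Appendix~\ref{app:theory}}\label{app:lemmaproofs}

\subsection{A lemma on the fitted scale matrix}

We first control the variational posterior of the existing communities. When $K=0$, all matrices in this subsection are absent.

Let $\nu=K+2$, $\tilde\nu=\nu+N$, $b_h=|\V_h|$ and $s_h=\|y_{\V_h}\|^2$. Let $Z\in\R^{m\times K}$ have columns $b_h^{-1}\sum_{j\in\V_h}z_j$, and put $R=Z^\top Z$, so that $\tr R\le K$. The model covariance of the community means is $\Sigma=\Phi+\diag(v_h/b_h)$, and the within-community contrasts are independent of these means. Hence $\ELBO(\rho)=\max_QJ(Q)+\M(p)$, where $Q$ now omits the background variance. With $x_h=1/\E_Q(v_h^{-1})$, and up to a term that does not depend on $Q$,
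\begin{align}
J(Q)&=-\frac N2\E_Q\{\log|\Sigma|+\tr(\Sigma^{-1}R)\}-\frac\nu2\log|\Psi|-\frac{\tilde\nu}4\tr\Psi^{-1}+\sum_{h=1}^Kg_h(x_h),\label{eq:J}\\
g_h(x)&=-\frac{4+N(b_h-1)}2\log x-\frac{1+N(b_h-s_h)}{2x}.\notag
\end{align}
Since $|\Sigma|\ge\prod_h(v_h/b_h)$, the function $J$ tends to $-\infty$ when the scale parameters leave compact sets. It therefore has a maximizer $\widehat Q$, with scale matrix $\widehat\Psi$.

\begin{lemma}[Scale matrix]\label{lem:scale}
Let $T'=\tr(\widehat\Psi^{-1}\Phi\Sigma^{-1}R\Sigma^{-1}\Phi)$. Then
\[
\tr\widehat\Psi^{-1}\le2K,\qquad N\,\E_{\widehat Q}T'\le C,\qquad\log|\widehat\Psi|\le C\log(2+N).
\]
\end{lemma}

\begin{proof}
Let $T=\tr(\Sigma^{-1}\Phi\Sigma^{-1}R)$, so that $0\le T\le\tr(\Sigma^{-1}R)\le K\|\Phi^{-1}\|$. Multiplying $\Psi$ by a scalar multiplies $\Phi$ by the same scalar. The derivative of~\eqref{eq:J} in this direction vanishes at $\widehat Q$, which gives
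\[
N\,\E T+\frac{\tilde\nu}2\tr\widehat\Psi^{-1}=N\,\E\tr(\Sigma^{-1}\Phi)+\nu K\le\tilde\nu K .
\]
This proves the first claim and shows that $N\,\E T\le\tilde\nu K$.

For the second claim, note that $W=\widehat\Psi^{1/2}\Phi^{-1}\widehat\Psi^{1/2}$ is standard Wishart with $\tilde\nu$ degrees of freedom. We have $\Phi^{-1}\succeq\lambda_{\min}(W)\widehat\Psi^{-1}$, so $T'\le T/\lambda_{\min}(W)$. The first claim gives $T\le2K^2\tr W$. Splitting on the event $\lambda_{\min}(W)<\tilde\nu/2$ and using H\"older's inequality,
\[
\E T'\le\frac{2\E T}{\tilde\nu}+2K^2\,\|\tr W\|_{L^8}\,\|\tr W^{-1}\|_{L^{4/3}}\,\Pr\{\lambda_{\min}(W)<\tilde\nu/2\}^{1/8}.
\]
The diagonal entries of $W$ are $\chi^2_{\tilde\nu}$ and those of $W^{-1}$ are $1/\chi^2_{N+3}$, so the product of the two norms is bounded. Chi-square tail bounds on a finite net of the unit sphere of $\R^K$ bound the probability by $Ce^{-cN}$. The second claim follows.

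For the last claim, compare $\widehat Q$ with the member $Q^\circ$ that has $\Psi=(N+1)I$ and in which each $x_h$ maximizes $g_h$. These maximizers are at most $2$, so $\E_{Q^\circ}v_h\le4$ and $\E_{Q^\circ}\Sigma\preceq3I$. Also $\E_{Q^\circ}\Sigma^{-1}\preceq\tilde\nu I/(N+1)$. Thus $J(\widehat Q)\ge J(Q^\circ)$ and Jensen's inequality yield
\[
\frac N2\E_{\widehat Q}\log|\Phi|+\frac\nu2\log|\widehat\Psi|\le C\tilde\nu .
\]
Finally, $\E_{\widehat Q}\log|\Phi|=\log|\widehat\Psi|-\E\log|W|\ge\log|\widehat\Psi|-K\log\tilde\nu$, so $\log|\widehat\Psi|\le K\log\tilde\nu+C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:increment}}

\begin{proof}
Write the factor covariance of $\rho+S$ as
\[
\Phi^+=\begin{pmatrix}\Phi&\Phi\beta\\ \beta^\top\Phi&\tau+\beta^\top\Phi\beta\end{pmatrix}.
\]
We use the following standard fact \citep[Chapter~3]{gupta2000}. If $\Phi^+\sim\IW_{K+1}(\mu+1,\Psi^+)$ and $\Psi^+$ has blocks $\Psi_{ij}$, then $\Phi\sim\IW_K(\mu,\Psi_{11})$ is independent of $(\tau,\beta)$, and
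\[
\tau\sim\IG\Bigl(\frac{\mu+1}2,\frac{\Psi_{22}-\Psi_{21}\Psi_{11}^{-1}\Psi_{12}}2\Bigr),\qquad
\beta\mid\tau\sim\Norm(\Psi_{11}^{-1}\Psi_{12},\tau\Psi_{11}^{-1}).
\]
Let $v$ be the residual variance of $S$, and set the background aside. The prior for $\rho+S$ is then the product of the prior for $\rho$ and a law $\Pi'$ for $(\tau,\beta,v)$. Likewise, every variational distribution for $\rho+S$ is a product $Q\otimes Q'$, with $Q$ in the family for $\rho$.

Given the existing communities, the normalized sum of the variables in $S$ is Gaussian with variance
\[
w=v+b\tau+b\beta^\top(\Phi-\Phi\Sigma^{-1}\Phi)\beta,\qquad v+b\tau\le w\le v+b\tau+b\beta^\top\Phi\beta .
\]
The conditional log-likelihood of the variables in $S$, multiplied by $\alpha$, is
\[
\Lambda=\frac N2\Bigl\{b-(b-1)\log v-\frac{b-s}v-\log w-\frac{\|y_S-\sqrt b\,Z\Sigma^{-1}\Phi\beta\|^2}w\Bigr\}.
\]
Consequently,
\begin{equation}\label{eq:chain}
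\Delta(S)=\max_{Q\otimes Q'}\bigl\{J(Q)-J(\widehat Q)+\E\Lambda-\KL(Q'\Vert\Pi')\bigr\}+\M(p-b)-\M(p),
\end{equation}
where the maximum is over the variational family for $\rho+S$.

\emph{Part (a).} The squared norm in $\Lambda$ is at least $s-t$. Hence $\Lambda$ is at most $\bar\Lambda=\frac N2\sup_{w\ge v+b\tau}f_t(v,w)$, which depends only on $(\tau,v)$. The claim follows from $J(Q)\le J(\widehat Q)$ and the Donsker--Varadhan inequality $\E_{Q'}\bar\Lambda-\KL(Q'\Vert\Pi')\le\log\E_{\Pi'}e^{\bar\Lambda}$.

\emph{Part (b).} Let $\tau_c=(w_c-v_c)/b$, which is at most $1+1/(2N_0)$. Take $Q=\widehat Q$ and $\Psi^+=\diag\{\widehat\Psi,(\tilde\nu+1)\tau_c\}$, and choose the scale of $v$ so that $\E v^{-1}=v_c^{-1}$. Then $\E\tau^{-1}=\tau_c^{-1}$ and $\beta\mid\tau\sim\Norm(0,\tau\widehat\Psi^{-1})$.

Since $\E\Phi=\widehat\Psi/(N+1)$, we have $\E(\beta^\top\Phi\beta\mid\tau)=K\tau/(N+1)$. Jensen's inequality therefore gives
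\[
\E\log v\le\log v_c+\frac2{Nb},\qquad\E\log w\le\log w_c+\frac CN .
\]
By the Cauchy--Schwarz inequality, $w_c^2/(v+b\tau)\le v_c^2/v+b\tau_c^2/\tau$, so $\E(v+b\tau)^{-1}\le1/w_c$. Replacing $w$ by its lower bound and then integrating over $\beta$,
\[
\E\frac{\|y_S-\sqrt b\,Z\Sigma^{-1}\Phi\beta\|^2}w\le\E\frac{s+b\tau T'}{v+b\tau}\le\frac s{w_c}+\E T'.
\]
Lemma~\ref{lem:scale} now gives $\E\Lambda\ge\frac N2f_0(v_c,w_c)-C$.

It remains to bound the divergence. For $a_1\ge a$, and with $\psi$ the digamma function,
\begin{align*}
\KL\{\IG(a_1,a_1x)\Vert\IG(a,\lambda)\}&=(a_1-a)\psi(a_1)-\log\frac{\Gamma(a_1)}{\Gamma(a)}+a\log\frac{a_1x}\lambda+\frac\lambda x-a_1\\
&\le\frac12\log a_1+a\log\frac x\lambda+\frac\lambda x+\log\Gamma(a),
\end{align*}
where we use $\psi(a_1)\le\log a_1$ and Stirling's lower bound. Thus $v$ contributes at most $\frac12\log b+C\log(2+N)$, and $\tau$ contributes at most $1/(4\tau_c)+C\log(2+N)$. The contribution of $\beta$ is $\frac12(\frac12\tr\widehat\Psi^{-1}-K+\log|2\widehat\Psi|)$, which is at most $C\log(2+N)$ by Lemma~\ref{lem:scale}. Finally, $1/(4\tau_c)=\frac N2u/(w_c-v_c)$, and $\M(p-b)-\M(p)\ge-C$ by~\eqref{eq:M}. Substituting into~\eqref{eq:chain} proves (b).
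\end{proof}

\subsection{Proof of Lemma~\ref{lem:necessary}}

\begin{proof}
\emph{Part (a).} Here $b\to\infty$. We may assume that $s\le\log u+N^{-1}\log b'$, so that $s/b\to0$. In Lemma~\ref{lem:increment}(a), use~\eqref{eq:f1} and $\log w+(s-t)/w\ge\log(b\tau)$. The expectation then factorizes. The factor for $\tau$ is
\[
\E(b\tau)^{-N/2}=\Bigl(\frac4b\Bigr)^{N/2}\frac{\Gamma\{(K+3+N)/2\}}{\Gamma\{(K+3)/2\}}\le\Bigl(\frac Cu\Bigr)^{N/2}.
\]
With $x=N(b-1)/2$ and $y=N(b-s)/2$, the logarithm of the factor for $v$ is
\[
\M(b-1)+\frac N2+(2+x)\log\frac{1/2+x}{1/2+y}\le\M(b-1)+\frac N2+\{1+o(1)\}\frac{Ns}2 .
\]
One of $b-1$ and $p-b$ is at least $p/3$, so~\eqref{eq:M} gives $\M(b-1)+\M(p-b)-\M(p)\le-\frac12\log b'+C$. Therefore
\[
0\le2\Delta(S)\le N\bigl[\{1+o(1)\}s-\log u+C\bigr]-\log b',
\]
which proves (a).

\emph{Part (b).} Applying (a) along subsequences shows that $u$ is bounded. We next show that $N\to\infty$. Otherwise, along a subsequence, $N\to N_\infty\in(0,\infty)$ and $b$ is constant, so that $\M(p-b)-\M(p)\to0$. By~\eqref{eq:f2}, $f_t(v,w)\le-d(v)+(\sigma+t)/v$ for $w\ge v$. The right-hand side is bounded above uniformly in $v$ once $\sigma+t\le1/2$. Lemma~\ref{lem:increment}(a) and dominated convergence give $\limsup\Delta(S)\le\log\E e^{-N_\infty d(v)/2}<0$, a contradiction.

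Let $u'=(1-1/N)u$. If $w\ge v+b\tau$, then $\frac N2u'/(w-v)\le(1-1/N)/(4\tau)$, and the exponential of this last quantity has prior mean $N^{(K+3)/2}$. Also $\M(p-b)-\M(p)\le\frac12\log(1+Nb)+C\le C\log N$. Hence
\[
0\le\Delta(S)\le\frac N2\sup_{w>v>0}\Bigl\{f_t(v,w)-\frac{u'}{w-v}\Bigr\}+C\log N .
\]
By~\eqref{eq:f2}, there are $v>0$ and $w=v+\theta>v$ such that
\begin{equation}\label{eq:small}
(b-1)d(v)+d(w)+\frac{u'}\theta\le\frac{\sigma\theta}{vw}+\frac tw+\frac{C\log N}N .
\end{equation}
The right-hand side is at most $(\sigma+t)/v+o(1)$, and $1/v\le2+2d(v)$. Hence both sides tend to zero, so $v,w\to1$ and $u\to0$. By Taylor's formula and the Cauchy--Schwarz inequality,
\[
(b-1)d(v)+d(w)=\frac{1+o(1)}2\{(b-1)(v-1)^2+(w-1)^2\}\ge\{1-o(1)\}\frac{\omega\theta^2}2 .
\]
Moreover, $\omega\theta^2/2+u/\theta\ge cu^{2/3}\ge cN^{-2/3}$, which dominates $(\log N)/N$. So, after $\sigma$ and $t$ are multiplied by a factor $1+o(1)$, inequality~\eqref{eq:small} gives $\sigma\theta+t\ge\omega\theta^2/2+u/\theta$. With $\sigma_0=(\sigma^2+2\omega t)^{1/2}\ge\sigma$, this reads
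\[
\sigma_0^2\ge(\omega\theta-\sigma)^2+2\omega u/\theta .
\]
If $\omega\theta\le\sigma_0$, then $\sigma_0^3\ge2\omega^2u>\sigma_*^3$. Otherwise we may replace $\sigma$ by $\sigma_0$ on the right, which gives $\sigma_0\ge\omega\theta/2+u/\theta^2\ge\sigma_*$. Since $\sigma_*^2=4\omega H_b^*/n$, this proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:halfspace}}

\begin{proof}
Let $Y=p^{-1}\sum_{j\in S(g)}\langle g,z_j\rangle$. Each $\langle g,z_j\rangle$ is standard normal, so $\E Y=\varphi(x_*)$, $\E Y^2\le1$ and $\E b=p\bar F(x_*)$. Also $pY\le\|g\|\sqrt{bs}$. Let $E$ be the event in the lemma. By the Cauchy--Schwarz inequality,
\[
\E(Y\mathbf 1_{E^c})\le\frac{1-\eta}p\sqrt{\frac{\kappa p}m}\,\sqrt{m\,p\bar F(x_*)}=(1-\eta)\varphi(x_*).
\]
Hence $\eta\varphi(x_*)\le\E(Y\mathbf 1_E)\le\Pr(E)^{1/2}$, and $\varphi(x_*)^2>1/10$. The last claim follows by letting $\eta\to0$, since there are finitely many sets.
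\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
Condition on the columns outside the background. Under (N), $z_j=g_j/\|g_j\|$ for independent $g_j\sim\Norm_m(0,I/m)$. Let $G$ be the matrix with these columns, and let $G_S$ be its submatrix for $S$. Gaussian concentration states that a $k$-Lipschitz function of $G$, in the Frobenius norm, differs from its mean by more than $x$ with probability at most $2e^{-mx^2/(2k^2)}$.

\emph{Part (a).} Let $Y_S=b^{-1/2}\sum_{j\in S}g_j$ and $Y_{\max}=\max_S\|Y_S\|$. For a unit vector $a$, dropping the negative terms of $\langle a,y_S\rangle$ shows that $\langle a,y_S\rangle\le Y_{\max}/\min_j\|g_j\|$. Since $\log p=o(n)$, we have $\min_j\|g_j\|\to1$ in probability.

We compare $\sqrt m\langle a,Y_S\rangle$ with $\langle a,g\rangle+b^{-1/2}\sum_{j\in S}\zeta_j$, where $g\in\R^m$ and $\zeta\in\R^p$ are independent standard normal vectors. The second process has the larger increments, so the Sudakov--Fernique inequality gives
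\[
\sqrt m\,\E Y_{\max}\le\sqrt m+\E\max_{S\ne\emptyset}b^{-1/2}\sum_{j\in S}\zeta_j .
\]
Let $D_p$ be the $L^2(0,1)$ distance between the empirical quantile function of the $\zeta_j$ and the normal quantile function. This is their quadratic Wasserstein distance, and $\E D_p\to0$. Put $\delta=b/p=\bar F(x)$. The normal quantile function has integral $\varphi(x)\le\sqrt{\kappa\delta}$ over $(1-\delta,1)$. Thus the $b$ largest $\zeta_j$ have sum at most $p\sqrt\delta(\sqrt\kappa+D_p)$, and
\[
\E Y_{\max}\le1+\{1+o(1)\}\sqrt{\kappa p/m}.
\]
Since $Y_{\max}$ is $1$-Lipschitz, (a) follows.

\emph{Part (b).} Let $e_b=(H_b/m)^{1/2}$, which is small when $\eta$ is small, and note that $H_b\ge\max(b,\log p)$. The extreme singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+x$ of $\sqrt k$, each except with probability $e^{-x^2/2}$ \citep[Theorem~II.13]{davidson2001}. Take $x=2\sqrt{H_b}$ and a union bound. Outside an event of probability $3e^{-H_b}$, for every $S$ of size $b$, the singular values of $G_S$ lie within $3e_b$ of one and $\|PG_S\|\le Ce_b$.

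Let $D=\diag(\|g_j\|:j\in S)$ and $\Xi=G_S^\top G_S-D^2$. Outside the exceptional event, $D-I$ and $\Xi$ have norm $O(e_b)$. Since $y_S=b^{-1/2}G_SD^{-1}\mathbf 1$ and $s-1=b^{-1}\mathbf 1^\top D^{-1}\Xi D^{-1}\mathbf 1$, we obtain
\begin{equation}\label{eq:transfer}
s-1=\xi_S+O(e_b^2),\qquad Py_S=PY_S+O(e_b^2),\qquad\text{where }\ \xi_S=b^{-1}\mathbf 1^\top\Xi\mathbf 1 .
\end{equation}

For a standard normal vector $x$ and a symmetric matrix $A$ with trace zero and $\|A\|\le1/4$,
\begin{align}
\log\E e^{x^\top Ax+h^\top x}&=-\tfrac12\log|I-2A|+\tfrac12h^\top(I-2A)^{-1}h\notag\\
&=\{1+O(\|A\|)\}\bigl(\|A\|_F^2+\tfrac12\|h\|^2\bigr).\label{eq:mgf}
\end{align}
Now $m\xi_S$ is the sum, over the $m$ rows of $\sqrt m\,G$, of the quadratic form with matrix $A_S=b^{-1}\{\mathbf 1_S\mathbf 1_S^\top-\diag(\mathbf 1_S)\}$. This matrix has trace zero, $\|A_S\|\le1$ and $\|A_S\|_F^2=\omega$. Hence the vector $V_S=(\xi_S/\sqrt{2\omega},PY_S)$, which lies in a space of dimension at most $K+1$, satisfies
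\[
\log\E e^{m\langle a,V_S\rangle}=\{1+O(\|a\|)\}\,m\|a\|^2/2
\]
for small $a$ in that space. For sufficiently small $\eta$, Chernoff's bound on a sufficiently fine net of directions gives
\[
\Pr\{\|V_S\|^2>(2+\eps)H_b/m\}\le C_\eps e^{-(1+\eps/4)H_b}.
\]
By~\eqref{eq:transfer}, $\sigma^2+2\omega t\le2\omega\{\|V_S\|+O(e_b^2)\}^2$. This gives the stated bound when $\eta$ is small and $n$ is large. The total failure probability is at most $C_\eps\sum_{b=2}^pe^{-\eps H_b/4}$, which tends to zero because $H_b\ge(b+\log p)/2$.

\emph{Part (c).} This is Markov's inequality, since $\E\|y_{\V_0}\|^2=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:attained}}

\begin{proof}
We combine a second-moment bound with concentration, a method due to \citet{frieze1990}. Write $H=H_b$ and $x_0=(4\omega H/m)^{1/2}$. Then $x_0\to0$, $H\to\infty$, $b=o(H)$ and $\log\binom pb=H+o(H)$. Let $\mathcal C$ count the sets of size $b$ with $\xi_S>x_0$.

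By~\eqref{eq:mgf}, $H^{-1}\log\E\exp(aH\xi_S/x_0)\to a^2/4$ for every real $a$. By the G\"artner--Ellis theorem, $\xi_S/x_0$ therefore satisfies a large deviation principle with speed $H$ and rate function $y^2$. Thus $\Pr(\xi_S>x_0)\ge e^{-H-o(H)}$ and $\E\mathcal C\ge e^{-o(H)}$.

Let $|S\cap S'|=k=xb$. Then $\|A_S+A_{S'}\|_F^2=2\omega(1+q)$, where $q=k(k-1)/\{b(b-1)\}\le x^2$. Chernoff's bound and~\eqref{eq:mgf} give, uniformly in $k$,
\[
\Pr(\xi_S+\xi_{S'}>2x_0)\le\exp\Bigl\{-\frac{2H}{1+x^2}+o(H)\Bigr\}.
\]
There are at most $\binom pb2^b\binom p{b-k}\le e^{(2-x)H+o(H)}$ such pairs. Since
\[
(2-x)(1+x^2)=2-x(1-x)^2\le2,
\]
we get $\E\mathcal C^2\le e^{o(H)}$. Hence $\Pr(\mathcal C\ge1)\ge(\E\mathcal C)^2/\E\mathcal C^2\ge e^{-o(H)}$.

To raise this probability, let $r_S=(b-1)^{-1/2}\|G_S(I-\mathbf 1\mathbf 1^\top/b)\|_F$. Then $\xi_S=\omega(\|Y_S\|^2-r_S^2)$. Outside the event of probability $3e^{-H}$ used for~\eqref{eq:transfer}, both $\|Y_S\|$ and $r_S$ are $1+O(e_b)$ for all $S$. Therefore
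\[
\max_S\xi_S=U+o(x_0),\qquad\text{where }\ U=2\omega\max_S(\|Y_S\|-r_S).
\]
It follows that $\Pr[U\ge\{1-o(1)\}x_0]\ge e^{-o(H)}$. On the other hand, $U$ is $4$-Lipschitz, so $\Pr(|U-\E U|>\delta x_0)\le2e^{-\delta^2H/16}$ for every $\delta>0$. Together, these bounds force $\E U\ge\{1-o(1)\}x_0$, and then $U\ge\{1-o_P(1)\}x_0$. The claim follows from~\eqref{eq:transfer}.
\end{proof}

\section{Proofs for Sections~\ref{sec:methods} and~\ref{sec:search}}\label{app:mainproofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Apply Lemma~\ref{lem:halfspace} with $\eta=\eps/10$. With probability at least $\eps^2/1000$, the set $S=S(g)$ has $s\ge(1-\eps/5)\kappa p/n$. On this event,
\[
b\le p\le4ns,\qquad s+u\le\frac{3s}\alpha,\qquad x:=\frac{Ns}{N+1}\ge\Bigl(1+\frac\eps2\Bigr)\log\frac A\alpha .
\]
For large $A$, this also gives $b\ge s\ge2$. Lemma~\ref{lem:increment}(b) with $v_c=1$ and $w_c=s+u$ yields
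\begin{equation}\label{eq:explicit}
2\Delta(S)\ge N\{s-\log(s+u)-2\}-\log b-C\log(2+N).
\end{equation}
The right-hand side is at least $Ns-(N+1)\{\log(s/\alpha)+C\}$. Since $s\le(1+N_0^{-1})x$,
\[
\frac{2\Delta(S)}{N+1}\ge x-\log x-\log\frac1\alpha-C\ge\frac{\eps x}{2+\eps}-\log x+\log A-C .
\]
The function $\eps x/(2+\eps)-\log x$ is bounded below, so the right-hand side is positive for sufficiently large $A$.
\end{proof}

For the numerical statement in Section~\ref{sec:search}, let $\alpha=0.02$ and $p\ge21n$. By Lemma~\ref{lem:halfspace}, some set has $s\ge\kappa p/n\ge8.5$, and hence $s+u\le63s$ and $b\le3ns$. On this range $s-\log(63s)-2\ge s/50$, so~\eqref{eq:explicit} is positive for large $n$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We take $\gamma\le1$. Conditions (a) and (b) can then hold only if $p\le Cn\log n$, so we may assume this. The three inequalities of Lemma~\ref{lem:noise} hold with probability tending to one, and they do not involve $\alpha$. It suffices to show that, for small $\gamma$ and $\alpha_\eps$ and large $n$ and $p$, they imply stability.

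Suppose that they do not, and write $\ell=\log(e/\alpha)$. Then there is a sequence of data sets that satisfy the three inequalities, with $n,p\to\infty$ and sets $S$ such that $\Delta(S)\ge0$. Along a subsequence, one of the following holds:
\begin{enumerate}[label=(\Roman*),nosep]
\item $p=o(n)$;
\item $\alpha\to0$ and $\kappa p/n\le(1-\eps)(1+1/N)\ell$.
\end{enumerate}
Indeed, $p=o(n\ell)$ gives (I) if $\alpha$ stays bounded away from zero, and (II) if $\alpha\to0$. In both cases $p\le Cn\ell$. We pass to further subsequences as needed.

\emph{Small sets.} Suppose that (I) holds, or that (II) holds and $b\le n/\ell$. Then $H_b\le p$ in the first case and $H_b\le(n/\ell)\log(C\ell^2)$ in the second, so $H_b=o(n)$. Lemma~\ref{lem:noise}(b) gives $\sigma+t\to0$. Combining it with Lemma~\ref{lem:necessary}(b), we obtain $u\to0$ and $H_b\ge cH_b^*\ge cnu^{2/3}$. But $b=2\alpha nu$, so
\[
H_b\le2\alpha nu\log\frac{C\ell}{\alpha u}\le Cnu\log\frac eu=o(nu^{2/3}),
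\]
where we use that $\alpha\log(\ell/\alpha)$ is bounded. This is a contradiction.

\emph{Large sets.} Suppose that (II) holds and $b>n/\ell$. Then $u>1/(2\alpha\ell)\to\infty$, and Lemma~\ref{lem:necessary}(a) gives
\begin{equation}\label{eq:large}
s\ge\{1-o(1)\}(\ell+N^{-1}\log b').
\end{equation}
We claim that $s\ge\{1-o(1)\}(1+1/N)\ell$. This is immediate if $N\to\infty$. If $N$ is bounded, then $\ell\sim\log n$, and it suffices to show that $p-b>n/\ell$.

Suppose instead that $S'=\V_0\setminus S$ has at most $n/\ell<b$ elements. Then $\|y_{S'}\|\le2$, by Lemma~\ref{lem:noise}(b) or, if $|S'|\le1$, trivially. The identity $\sqrt b\,y_S=\sqrt p\,y_{\V_0}-\sqrt{p-b}\,y_{S'}$ and Lemma~\ref{lem:noise}(c) give $\sqrt s\le\sqrt2(\log n)^{1/4}+2$. This contradicts~\eqref{eq:large} and proves the claim.

On the other hand, Lemma~\ref{lem:noise}(a) and (II) give
\[
s\le\{1+o(1)\}(1+\eps/4)^2(1-\eps)(1+1/N)\ell .
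\]
Since $(1+\eps/4)^2(1-\eps)<1$, this contradicts the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cap}}

\begin{proof}
The condition $B=o(N)$ implies that $N\to\infty$, $L\to\infty$ and $H_B^*=o(n)$.

\emph{Below the threshold.} Let $\bar p=Be^{(1-\eps)L}\ge p$. For $2\le b\le B$, the cube of $b\log(e\bar p/b)/H_b^*$ is proportional to $\{b^2/(b-1)\}\log^3(e\bar p/b)$. When $b$ increases by one, the first factor is multiplied by at least $1+1/(4b)$ and the second by $1-O\{1/(bL)\}$. For large $n$ the ratio is therefore largest at $b=B$, where it equals $1-\eps+1/L$.

Hence $H_b\le(1-\eps/2)H_b^*$ for all $2\le b\le\min(B,p)$. Apply Lemma~\ref{lem:noise}(b) with $\eps/4$ in place of $\eps$. With probability tending to one, all these sets satisfy
\[
\sigma^2+2\omega t\le(1-\eps/4)\,4\omega H_b^*/n=o(1).
\]
By Lemma~\ref{lem:necessary}(b), for large $n$ this inequality implies $\Delta(S)<0$.

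\emph{Above the threshold.} Apply Lemma~\ref{lem:attained} with $b=B$ to the first $\lceil Be^{(1+\eps)L}\rceil$ background columns. With probability tending to one, some set of size $B$ has $\sigma\ge(1+\eps/3)\sigma_*$. Let $\theta=(4u/\omega)^{1/3}$, which tends to zero, and take $v_c=1-\theta/B$ and $w_c=1+\omega\theta$. Then $w_c-v_c=\theta$, and~\eqref{eq:f2} and~\eqref{eq:sigmastar} give
\[
f_0(v_c,w_c)-\frac u\theta=\{1+o(1)\}\sigma\theta-\{1+o(1)\}\frac{\omega\theta^2}2-\frac u\theta\ge\frac\eps4\sigma_*\theta
\]
for large $n$. Since $N\sigma_*\theta\ge cNu^{2/3}\ge cN^{1/3}$, Lemma~\ref{lem:increment}(b) gives $\Delta(S)\ge c\eps N^{1/3}-C\log N>0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:search}}

\begin{proof}
\emph{Part (a).} If the search returns $\rho$, then either every partition with one more community has a smaller ELBO or no such partition exists. So $\rho$ is stable, and Theorem~\ref{thm:upper} applies.

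\emph{Part (b).} For a true community, $u\to0$ and $s\to1+(b-1)r>1$ in probability. Since $f_0(1,s)=s-1-\log s$, Lemma~\ref{lem:increment}(b) shows that the first $K_*$ increments are positive with probability tending to one.

For a fixed subset of the true background, $\E(s-1)^2=2\omega/m$ and $\E t\le K/m$. Thus $\sigma^2+2\omega t=O_P(1/n)$, whereas $H_b^*/n\ge cn^{-2/3}$. By Lemma~\ref{lem:necessary}(b), the next increment is negative with probability tending to one.

For the second construction, take $M-K_*$ disjoint groups of $\lfloor p/M\rfloor$ background variables. In each group, draw $n$ independent sets of the form~\eqref{eq:halfspace} and keep the one with the largest $s$. For large $n$, the size of each group satisfies~\eqref{eq:upper} with $\eps=1/2$ for all $K\le M$. The proof of Theorem~\ref{thm:upper} uses only the number of variables from which the set is drawn and the resulting lower bound on $s$. Hence all of the remaining increments are positive with probability at least $1-Me^{-cn}$.
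\end{proof}

\end{document}
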